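\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ind{\mathbb{I}}
\def\normal{\mathcal{N}}
\def\Y{\mathbf{Y}}
\def\vbar{\overline{v}}
\def\zb{\hat z^{\mathrm{blk}}}
\def\zr{\hat z^{\mathrm{rdg}}}
\def\MSE{\mathrm{MSE}}
\def\M{\mathcal{M}}
\def\Ev{\mathcal{E}}
\def\Ob{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive Crowdsourcing That Is Asymptotically Optimal\\ Uniformly in the Size of the Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

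\begin{document}
\maketitle

\begin{abstract}
A center that repeatedly engages the same $K$ crowdworkers can learn how to weight them without seeing any outcome. Kagrecha et al.\ proved that, for Gaussian data and fixed $K$, their algorithm approaches the clairvoyant estimate as the number $t$ of rounds grows. We give a policy with two stronger guarantees. For every Gaussian data-generating process, it converges almost surely, and its excess error is of the minimax order $K/t$, with the best constant as $K$ grows. For every population with Gaussian factor loadings, its error is within a factor $1+O(K^{-1/200})$ of the least error that any policy can attain in round $t$, up to a negligible additive term. This holds uniformly over $t$ and over the number and strengths of the factors, which the policy does not know. For nondegenerate populations, the ratio to the optimum therefore tends to one as $t$ grows, uniformly in $K$. The main step shows that the optimal nonlinear policy shrinks neighboring principal directions of disagreement by almost the same factor.
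\end{abstract}

\section{Introduction}

Crowdworkers differ in skill, and those who draw on the same sources make similar mistakes. A center that knew these patterns could do much better than to average their estimates. \citet{kagrecha} showed that the patterns can be learned from the estimates alone. Their main theorem (Theorem~3.3 of that paper) concerns a fixed crowd and Gaussian data. It states that the group estimate of their algorithm, \emph{predict-each-worker}, almost surely approaches that of a clairvoyant who knows the covariance of the errors.

That theorem leaves open how well a center can do in a given round. The question matters most for large crowds. As the crowd grows, the clairvoyant's error falls, while the number of weights to be learned rises. There is then a long period during which the clairvoyant is out of reach and averaging is wasteful. The right standard during this period is the best policy that uses the same history.

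We construct a policy that meets this standard. It finds the principal directions in which the crowdworkers disagree and shrinks their average along these directions. Like predict-each-worker, it uses the variance of the outcomes. It needs no other input and no tuning.

We establish two results. The first recovers the conclusion of \citet{kagrecha} for our policy, for every Gaussian data-generating process, and adds the optimal rate. The second, which is our main result, concerns factor populations, a class that contains the model simulated in that paper. There our policy asymptotically matches the best policy tailored to the population, however the numbers of rounds, crowdworkers and factors compare. We also show that no policy can do this for all exchangeable populations.

\section{Problem Formulation}

In round $t$, a center receives estimates $Y_t=Z_t\1+\Delta_t\in\R^K$ from $K\ge2$ crowdworkers. The outcomes $Z_t$ are iid $\normal(0,\vbar)$, with $\vbar>0$ known, and are never revealed. The errors $\Delta_t$ are iid given a latent variable $\theta$, and the outcomes are independent of the errors and of $\theta$. The process is a \emph{Gaussian data-generating process} if $\Delta_t\mid\theta\sim\normal(0,\Sigma)$ for a matrix $\Sigma$ determined by $\theta$.

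A policy $\pi$ maps $Y_{1:t}$ to a group estimate $\hat Z^\pi_t$. We write
\[
\MSE_{t,K}(\pi)=\E[(Z_t-\hat Z_t^\pi)^2],\qquad \MSE^*_{t,K}=\inf_\pi\MSE_{t,K}(\pi).
\]
The infimum is over all policies, including those designed with knowledge of the distribution of $\theta$. It is attained by $\E[Z_t\mid Y_{1:t}]$. The \emph{clairvoyant} estimate $Z^*_t=\E[Z_t\mid Y_t,\theta]$ uses $\theta$ itself. For a Gaussian data-generating process it is linear in $Y_t$ and equals $\E[Z_t\mid Y_{1:\infty}]$.

\begin{definition}[factor population]
A \emph{factor population} is given by $\sigma\ge0$ and a summable sequence $\lambda_1,\lambda_2,\ldots\ge0$. Its errors are
\[
\Delta_{t,k}=\sum_{j\ge1}\sqrt{\lambda_j}\,C_{k,j}X_{t,j}+\sigma\epsilon_{t,k},
\]
where the loadings $C_{k,j}$, the factors $X_{t,j}$ and the variables $\epsilon_{t,k}$ are independent standard Gaussians. It is \emph{nondegenerate} if $\sigma>0$ or infinitely many $\lambda_j$ are positive.
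\end{definition}

This is a Gaussian data-generating process in which $\theta$ records the loadings, and $Z_t$ is the limiting average of infinitely many crowdworkers. Nondegeneracy means that $\Sigma$ is almost surely positive definite for every $K$. The simulations of \citet{kagrecha} take $\sigma=0$ and $\lambda_j=j^{-q}$ for finitely many $j$.

\section{Crowdsourcing Based on Directions of Disagreement}

We proceed in three steps. We describe the policy, then compare it with the clairvoyant, and then compare it with the optimal policy.

\subsection{The General Approach}

The policy estimates the whole vector $z=(Z_1,\ldots,Z_t)$ and reports the last coordinate. Let $\Y$ be the $t\times K$ matrix with rows $Y_1,\ldots,Y_t$, and let $n=K-1$.

\subsubsection*{Learning from disagreement}

Fix a $K\times n$ matrix $B$ whose columns are orthonormal and orthogonal to $\1$. Put
\[
y=\Y\1/K,\qquad D=\Y B/\sqrt K,\qquad T=DD^\top,\qquad W=D^\top D .
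\]
Thus $y=z+\xi$, where $\xi$ lists the average error in each round. The matrix $D$ records differences between crowdworkers and does not depend on $z$.

Let $w_1\ge\cdots\ge w_n$ be the eigenvalues of $W$, with orthonormal eigenvectors $v_i$ chosen as a function of $W$. For $w_i>0$, the unit vectors $u_i=Dv_i/\sqrt{w_i}$ are the \emph{directions of disagreement}. Divide them into consecutive groups of $\ell$, the last group possibly being smaller. The span of a group is called a \emph{block}. The kernel of $T$ is one further block, so the blocks form an orthogonal decomposition of $\R^t$. A subscript $I$ denotes projection onto block $I$.

\subsubsection*{Aggregation}

We form two estimates of $z$:
\begin{equation}\label{eq:two}
\zb=\sum_I\min\Big\{1,\frac{\vbar\,(\dim I-2)_+}{\|y_I\|^2}\Big\}\,y_I,
\qquad
\zr=n\vbar\,(T+n\vbar)^{-1}y .
\end{equation}
Here and below, a scalar added to a matrix stands for that multiple of the identity. The block estimate applies the James--Stein rule in each block, so it learns the amount of error there from $y$. The ridge estimate takes $T/n$ to be the covariance of $\xi$, which is accurate when only a few directions matter. Our policy $\hat\pi$ moves from the first estimate toward the second by a limited distance.

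\begin{algorithm}[h]
\caption{The policy $\hat\pi$}
\begin{algorithmic}[1]
\State $\ell\gets\lceil n^{1/25}\rceil$, \quad $\omega\gets n^{99/200}$
\State compute $\zb$ and $\zr$ by \eqref{eq:two}
\State $\hat z\gets$ the point nearest to $\zr$ in the closed ball of radius $\omega\sqrt{\vbar}$ around $\zb$
\State \textbf{return} the last coordinate $\hat Z_t$ of $\hat z$
\end{algorithmic}
\end{algorithm}

Both estimates lie in the column space of $\Y$. Hence $\hat Z_t=\hat\nu_t^\top Y_t$ is a weighted sum of the current estimates. The weights can be computed from the $K\times K$ matrix $\Y^\top\Y$ with one eigendecomposition.

\subsection{Convergence to the Clairvoyant Estimate}

The first theorem contains the almost sure convergence proved by \citet{kagrecha} for their algorithm, and makes it quantitative.

\begin{restatable}[optimal rate]{theorem}{RateThm}\label{thm:rate}
Let $\kappa_K=(\sqrt{K+1}+\omega)^2$, so that $\kappa_K\le4K$ and $\kappa_K/K\to1$.
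\begin{enumerate}
\item[(a)] For every distribution of errors and all $t$ and $K$,
\[
\E[(Z_t-\hat Z_t)^2\mid\theta]\le\inf_{\nu\in\R^K}\E[(Z_t-\nu^\top Y_t)^2\mid\theta]+\vbar\,\kappa_K/t .
\]
\item[(b)] For every Gaussian data-generating process, $\E[(\hat Z_t-Z_t^*)^2\mid\theta]\le\vbar\,\kappa_K/t$. Moreover, $|\hat Z_t-Z_t^*|=O(t^{-1/2}\log t)$ almost surely.
\item[(c)] With Gaussian errors, every policy $\pi$ satisfies
\[
\sup_{\Sigma\succ0}\E[(\hat Z^\pi_t-Z_t^*)^2\mid\Sigma]\ge\vbar\min\{1,(K-1)/t\}.
\]
\end{enumerate}
\end{restatable}

The proof, in Appendix~\ref{app:rate}, adapts classical shrinkage calculations.

\subsection{Optimality at Every Horizon}

For a large crowd, $K/t$ can far exceed the optimal error, so Theorem~\ref{thm:rate} does not yet say that the policy is efficient. Our main theorem does.

\begin{restatable}[uniform optimality]{theorem}{MainThm}\label{thm:main}
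There is a universal constant $C$ such that, for every factor population, every $K\ge2$ and every $t\ge1$,
\[
\MSE_{t,K}(\hat\pi)\le\big(1+CK^{-1/200}\big)\,\MSE^*_{t,K}+\frac{C\vbar}{K^2t}.
\]
\end{restatable}

\begin{corollary}\label{cor:uniform}
For every nondegenerate factor population,
\[
\lim_{t\to\infty}\sup_{K\ge2}\frac{\MSE_{t,K}(\hat\pi)}{\MSE^*_{t,K}}
=\lim_{K\to\infty}\sup_{t\ge1}\frac{\MSE_{t,K}(\hat\pi)}{\MSE^*_{t,K}}=1 .
\]
\end{corollary}

Both are proved in Appendix~\ref{app:main}. The idea is as follows. The optimal policy integrates over a posterior distribution of covariance matrices. Symmetry does not make it linear: it may multiply each coordinate $u_i^\top y$ by a different factor, which may depend on all the data. We show that neighboring factors nearly agree. Their difference is measured by the derivative of the log-likelihood when $y$ is rotated in the plane of $u_i$ and $u_{i+1}$. This rotation is equivalent to a perturbation of $W$ of size $w_i-w_{i+1}$. The Fisher informations of these perturbations, weighted by the gaps, form a sum whose main part telescopes. As a result, the $n$ rotations have a total effect of roughly $\sqrt n$. The optimal policy is therefore close to a scalar multiple of $y_I$ in most blocks, and the James--Stein rule competes with every such multiple.

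\section{An Analytical Study}

We illustrate the main theorem and then examine its hypothesis. In this section $\vbar=1$. Proofs are in Appendix~\ref{app:study}.

\subsection{Performance Comparisons}

Take $\sigma=0$ and $\lambda_j=j^{-q}$ with $q>1$. Averaging has error $\sum_j\lambda_j/K$ in every round. For large $K$, our policy satisfies
\begin{equation}\label{eq:power}
\MSE_{t,K}(\hat\pi)\le\frac{C_q}{K}\Big(\frac Kt\Big)^{1-1/q}
\qquad\text{whenever } K\le t\le K(K/8)^q .
\end{equation}
It thus gains on averaging once $t$ is large compared with $K$. A guarantee of order $K/t$ shows a gain only once $t$ is large compared with $K^2$. For the value $q=1.7$ used by \citet{kagrecha} and $t=K^2$, averaging has error of order $K^{-1}$, while \eqref{eq:power} is $O(K^{-1.41})$.

\subsection{Other Populations}

Theorem~\ref{thm:main} assumes Gaussian loadings. Some assumption of this kind is needed, whatever the policy.

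\begin{proposition}\label{prop:limit}
For all $t$ and $K$, there are two Gaussian data-generating processes, each with one factor and bounded, iid, mean-zero loadings, with the following properties. Both have $\MSE^*_{t,K}\le3(3/4)^K$. Every policy has $\MSE_{t,K}(\pi)\ge1/(3000(K+t))$ for at least one of them.
\end{proposition}

\section{Literature Review}

We first discuss work on aggregation without outcomes, and then work in other settings from which our tools come.

\textbf{Our problem setting.} The formulation, the factor model and the clairvoyant benchmark are due to \citet{kagrecha}, which is the closest work. Their theorem has fixed $K$ and no rate, and they study finite horizons by simulation. \citet{dror} construct linear ensembles of regressors from unlabeled predictions and the first two moments of the outcome. \citet{kuruzov} learn weights from disagreement in federated learning and prove a lower bound for their model. We know of no earlier policy shown to match $\MSE^*_{t,K}$ uniformly over horizons and factor populations.

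\textbf{Other problem settings.} Separating an average from contrasts is standard in adaptive beamforming \citep{griffiths}, where losses of order $K/t$ have long been known \citep{reed}. Regressing $y$ on $D$ and shrinking the residual is the method of \citet{fay}, which builds on \citet{james}. Theorem~\ref{thm:rate} belongs to this tradition. \citet{ignatiadis} and \citet{ghosh} give modern regret bounds for shrinkage with covariates, relative to an oracle that knows the model or the best rule in a class. Blockwise shrinkage and its oracle inequalities are also known \citep{cai,cavalier}. Limiting the distance between two estimates follows \citet{efron}. Our analysis of the ridge estimate uses the exchangeability argument of \citet{mourtada} and the splitting of the spectrum in \citet{halko}.

The nearest analogue of Theorem~\ref{thm:main} is nonlinear shrinkage of covariance matrices \citep{peche,wolf,bun}. Those results establish optimality among covariance estimates that keep the sample eigenvectors, when dimension and sample size are proportional. Our competitor may be any function of the data, and the spectrum and the ratio of the dimensions are unrestricted. The intuition that eigenvectors with close eigenvalues mix easily is familiar from random matrix theory \citep{bourgade}, and the second derivative used in our telescoping sum is a case of a standard formula \citep{lewis}. The new ingredient is Lemma~\ref{lem:key}, which turns this intuition into a statement about the posterior mean.

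\section{Concluding Remarks}

We gave one policy that converges to the clairvoyant estimate at the minimax rate for every Gaussian data-generating process, and that is asymptotically optimal for nondegenerate factor populations uniformly in the size of the crowd.

Three questions remain. First, the exponent in Theorem~\ref{thm:main} is small and the constant is large, so that theorem gives no useful numerical bound for crowds of ordinary size. We have not optimized them or run experiments. Second, our guarantees concern a new policy, and we do not know whether some tuning of predict-each-worker shares them. Third, it would be useful to locate the boundary between the populations of Theorem~\ref{thm:main} and those of Proposition~\ref{prop:limit}.

\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In all appendices we rescale so that $\vbar=1$. The rounds are exchangeable, and permuting them permutes the coordinates of $\hat z$. Therefore
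\begin{equation}\label{eq:total}
t\,\MSE_{t,K}(\hat\pi)=\E\|\hat z-z\|^2,\qquad t\,\MSE^*_{t,K}=\E\|z-\E[z\mid\Y]\|^2 ,
\end{equation}
and the first identity also holds given $\theta$.

We begin with a form of the James--Stein inequality. Its benchmark is the best multiple of the observation, chosen with knowledge of the truth.

\begin{lemma}\label{lem:js}
Let $b\in\R^m$ be fixed, let $\zeta$ be standard Gaussian, and put $x=b+\zeta$ and $\hat\zeta=\min\{1,(m-2)_+/\|x\|^2\}\,x$. Then
\[
\E\|\hat\zeta-\zeta\|^2\le\min\{m,\ 2+\E\dist(\zeta,\R x)^2\}.
\]
Also $\dist(\zeta,\R x)=\dist(b,\R x)\le\min\{\|b\|,\|\zeta\|\}$.
\end{lemma}

\begin{proof}
The last claim holds because $b=x-\zeta$. For $m\le2$ the risk equals $m$. Let $m\ge3$ and $a=(m-2)\E\|x\|^{-2}$. The James--Stein estimate of $b$ has risk $m-(m-2)a$ \citep{james}, and its positive part $x-\hat\zeta$ has no larger risk \citep{baranchik}.

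Let $F(x)=(b^\top x)x/\|x\|^2$. Since $F(x)-b$ is orthogonal to $x$, we have $\dist(b,\R x)^2=(F(x)-b)^\top\zeta$. Two Gaussian integrations by parts \citep{stein} give
\[
\E\dist(b,\R x)^2=\E\operatorname{div}F(x)=(m-1)\,\E\frac{b^\top x}{\|x\|^2}=(m-1)(1-a).
\]
In particular $a\le1$. The risk exceeds this quantity by at most $1+a\le2$.
\end{proof}

\RateThm*

\begin{proof}
(a) Condition on the errors, which fixes the blocks. Let $P$ project onto the column space of $\Y$, which is spanned by $y$ and the columns of $D$. For the kernel block $I$ we have $\dist(z_I,\R y_I)=\|z-Pz\|$. The other blocks have total dimension at most $n$. Lemma~\ref{lem:js} gives
\[
\E\|\zb-z\|^2\le n+2+\E\|z-Pz\|^2 .
\]
Since $\zb$ lies in the range of $P$, this says that $\E\|\zb-Pz\|^2\le K+1$. The vector $\hat z$ lies in the same range, within distance $\omega$ of $\zb$. Hence
\[
\E\|\hat z-z\|^2\le\kappa_K+\E\min_\nu\|z-\Y\nu\|^2 .
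\]
Average over the errors given $\theta$ and use \eqref{eq:total}.

(b) The clairvoyant estimate is linear, and it equals $\E[Z_t\mid Y_{1:t},\theta]$. So the first claim follows from (a).

For the second, fix $\theta$ and regress the average error on the contrasts. This gives $y=D\beta+\varepsilon$, where $\varepsilon$ is independent of $D$ and has iid $\normal(0,s)$ coordinates with $s\ge1$. The vector of clairvoyant estimates is $\varepsilon/s$. Let $P_D$ project onto the column space of $D$. In every block $\|\zb_I\|^2\le\dim I$. Therefore $\hat z$ is within $\sqrt n+\omega$ of $\alpha_t(\varepsilon-P_D\varepsilon)$, where $\alpha_t$ is the shrinkage factor of the kernel block. Chi-square tail bounds and the Borel--Cantelli lemma show that, almost surely,
\[
\|P_D\varepsilon\|^2=O(\log t),\qquad \|\varepsilon\|^2=st+O(\sqrt{t\log t}),\qquad \alpha_t=1/s+O(\sqrt{\log t/t}).
\]
Thus $\|\hat z-\varepsilon/s\|=O(\sqrt{\log t})$. This vector lies in the range of $P$, so its last coordinate is at most $\sqrt{P_{tt}}$ times its norm. Finally, $P_{tt}=Y_t^\top(\Y^\top\Y)^\dagger Y_t=O(\log t/t)$ almost surely, by the law of large numbers and a Gaussian tail bound.

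(c) The map from the errors to $(\xi,D)$ is invertible in each round. Let $D$ have standard Gaussian entries, and let $\xi-D\beta$ have independent $\normal(0,s-1)$ coordinates, where $s>1$. Each $\beta$ then corresponds to some $\Sigma\succ0$, and the clairvoyant vector is $(y-D\beta)/s$. Give $\beta$ iid $\normal(0,A)$ coordinates. By exchangeability, every policy has average loss at least
\[
\frac1{ts^2}\,\E\tr\big[D(W/s+1/A)^{-1}D^\top\big].
\]
As $A\to\infty$, this tends to $\min\{n,t\}/(ts)$. Let $s\downarrow1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given the factors, $\xi$ and the $n$ columns of $D$ are iid $\normal(0,G)$, where
\[
G=\frac1K\Big(\sum_j\lambda_jX_{1:t,j}X_{1:t,j}^\top+\sigma^2\Big).
\]
The law of $G$ is invariant under orthogonal conjugation. Unless stated otherwise, we condition on its eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, with $\gamma_j=0$ for $j>t$. Its eigenvectors remain uniformly distributed. In the eigenbasis of $G$ we write $D=\Gamma^{1/2}g$ and $\xi=\Gamma^{1/2}g_0$, where $\Gamma=\operatorname{diag}(\gamma_j)$ and $g,g_0$ are standard Gaussian. Put
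\[
z^\circ=\E[z\mid D,y],\qquad \mathcal B=\E\|z-z^\circ\|^2,\qquad d=\sum_j\frac{\gamma_j}{1+\gamma_j}.
\]
Given $G$ as well, the posterior covariance of $z$ is $G(1+G)^{-1}$. So $\mathcal B\ge d$. We also use
\[
L=n^{1/50},\qquad \hat d=\tr T(T+n)^{-1},\qquad
\chi_\rho=\xi^\top(T+\rho)^{-1}\xi=\min_c\big(\|c\|^2+\|\xi-Dc\|^2/\rho\big).
\]
Note that $\ell=\lceil L^2\rceil$ and $\omega^2=nL^{-1/2}$.

We write $\|\cdot\|_{(j)}$ for the $j$th moment norm of a scalar random variable. Constants $C$ are universal, and constants $C_j$ depend only on $j$. The lemmas below assume that $n$ exceeds such a constant. We use one standard fact \citep[Section~10]{halko}. If $A$ is a $p\times k$ standard Gaussian matrix with $p\ge4k$, and $p$ is large in terms of $j$, then its extreme singular values satisfy
\begin{equation}\label{eq:gauss}
\|s_{\max}(A)^2\|_{(j)}\le C_jp,\qquad \|s_{\min}(A)^{-2}\|_{(j)}\le C_j/p .
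\end{equation}

The proof rests on two lemmas, one for each estimate. They are proved in Appendices~\ref{app:ridge} and~\ref{app:block}.

\begin{lemma}\label{lem:ridge}
(a) We have $\E\|\zr-z\|^2\le\E[\hat d+n\chi_n]$. For every integer $0\le k\le n/4$,
\[
\|\hat d+n\chi_n\|_{(j)}\le C_j\Big(k+\sum_{i>k}\gamma_i\Big).
\]
(b) If $d\le n/8$, then $\E\|\zr-z^\circ\|^2\le Cd(1+d)/n$.

\noindent
(c) If $d\le n/8$, then $\big\|\,\|\zr-\zb\|^2\big\|_{(j)}\le C_j(d+\ell+n/\ell)$.
\end{lemma}

\begin{lemma}\label{lem:block}
For every spectrum, $\E\|\zb-z^\circ\|^2\le C(n+d)/L$.
\end{lemma}

\MainThm*

\begin{proof}
For $K$ below any fixed constant, the claim follows from Theorem~\ref{thm:rate}(b), since no policy beats the clairvoyant. For large $K$ we show that
\begin{equation}\label{eq:goal}
\E\|\hat z-z^\circ\|^2\le CdL^{-1/4}+Cn^{-2}.
\end{equation}

If $d\ge nL^{-1/4}$, this follows from Lemma~\ref{lem:block} and $\|\hat z-\zb\|^2\le\omega^2\le dL^{-1/4}$.

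If $nL^{-3/4}\le d<nL^{-1/4}$, note that $\hat z$ lies on the segment joining $\zb$ and $\zr$. Its squared distance from $z^\circ$ is at most the sum of theirs. Lemmas~\ref{lem:ridge}(b) and~\ref{lem:block} bound the mean of each by $CdL^{-1/4}$.

If $d<nL^{-3/4}$, let $N=\|\zr-\zb\|^2$. By Lemma~\ref{lem:ridge}(c) with $j=601$,
\[
\E\|\hat z-\zr\|^2\le\E[N\,\ind\{N>\omega^2\}]\le\frac{\E N^{601}}{\omega^{1200}}
\le\frac{C(nL^{-3/4})^{601}}{(nL^{-1/2})^{600}}\le CnL^{-150}=Cn^{-2}.
\]
Together with Lemma~\ref{lem:ridge}(b), this proves \eqref{eq:goal}.

Since $d\le\mathcal B$, we obtain
\[
\E\|\hat z-z\|^2=\mathcal B+\E\|\hat z-z^\circ\|^2\le(1+Cn^{-1/200})\,\mathcal B+Cn^{-2}.
\]
Now average over the spectrum. Knowing it cannot increase the optimal error, so $\E\mathcal B\le t\,\MSE^*_{t,K}$. The theorem follows from \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
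Let $A=\sum_j\lambda_jX_{1,j}^2+\sigma^2$. Then $\gamma_1\ge G_{11}=A/K$, so
\[
t\,\MSE^*_{t,K}\ge\E d\ge\frac1K\,\E\frac{A}{1+A}.
\]
By Theorem~\ref{thm:main}, the ratio tends to one as $K\to\infty$, uniformly in $t$. For each fixed $K$, nondegeneracy makes the clairvoyant error positive, so the ratio tends to one as $t\to\infty$ by Theorem~\ref{thm:rate}(b). These two facts give both limits.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

\begin{proof}
(a) We have
\begin{equation}\label{eq:ridgeerr}
\zr-z=n(T+n)^{-1}\xi-T(T+n)^{-1}z .
\end{equation}
Given the errors, the mean squared norm is $\beta+\tr(T(T+n)^{-1})^2$, where $\beta=n^2\|(T+n)^{-1}\xi\|^2$. These terms are at most $n\chi_n$ and $\hat d$.

For the moment bound we may assume $k\le t$. Work in the eigenbasis of $G$, and let $D_{>k}$ consist of the rows of $D$ after the first $k$. Then $\sum_{i>k}w_i\le\|D_{>k}\|_F^2$, so $\hat d\le k+\|D_{>k}\|_F^2/n$. This has the required moments.

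To bound $\chi_n$, let $c$ be the shortest vector for which $gc$ and $g_0$ agree in their first $k$ coordinates. By \eqref{eq:gauss}, $\|\,\|c\|^2\|_{(j)}\le C_jk/n$. The first $k$ coordinates of $\xi-Dc$ vanish. Given $c$, the others are independent centered Gaussians with variances $(1+\|c\|^2)\gamma_i$. Now use $n\chi_n\le n\|c\|^2+\|\xi-Dc\|^2$.

(b) Take $k=\#\{i:\gamma_i>1\}$ in (a). Then $k+\sum_{i>k}\gamma_i\le2d\le n/4$, so
\begin{equation}\label{eq:mom}
\|\hat d+n\chi_n\|_{(j)}\le C_jd .
\end{equation}
Let $T_+=T+\xi\xi^\top$ and $M=T_+(T_++n)^{-1}$. The Sherman--Morrison formula gives $n^2\|(T_++n)^{-1}\xi\|^2=\beta/(1+\chi_n)^2$. Since $1-(1+\chi_n)^{-2}\le2\chi_n$,
\[
\E\beta\le n^2\,\E\|(T_++n)^{-1}\xi\|^2+2n\,\E\chi_n^2\le\E\tr(M-M^2)+Cd^2/n .
\]
The last step uses \eqref{eq:mom} and the exchangeability of $\xi$ with the columns of $D$. The variance term is at most $\tr M^2$, because $T\preceq T_+$. So the risk of $\zr$ is at most $\E\tr M+Cd^2/n$.

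The function $T_+\mapsto\tr M$ is concave and $\E[T_+\mid G]=(n+1)G$. Hence $\E\tr M\le(1+1/n)d$. Subtracting $\mathcal B\ge d$ from the risk proves (b).

(c) By \eqref{eq:ridgeerr} and \eqref{eq:mom}, $\|\,\|\zr-z\|^2\|_{(j)}\le C_jd$. For the block estimate, put $s_I=\sqrt{(\dim I-2)_+}$ and $e_I=(\|z_I\|-s_I)_+$. Gaussian concentration gives $\|e_I\|_{(j)}\le C_j$ conditionally on $D$. The map $x\mapsto\min\{1,s_I^2/\|x\|^2\}x$ is $1$-Lipschitz, has norm at most $s_I$, and moves $z_I$ by at most $2e_I$. Therefore
\[
\|\zb_I-z_I\|\le2e_I+\min\{2s_I,\|\xi_I\|\}.
\]
At most $2\hat d$ eigenvalues $w_i$ exceed $n$, so the blocks containing them have total dimension at most $2\hat d+\ell$. Over the remaining blocks, including the kernel, $\sum_I\|\xi_I\|^2\le2n\chi_n$. Thus
\[
\|\zb-z\|^2\le C\Big(\hat d+\ell+n\chi_n+\sum_Ie_I^2\Big).
\]
There are at most $n/\ell+2$ blocks, and (c) follows.
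\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

We first pass to a smaller experiment. Let
\[
b=W^{-1/2}D^\top\xi\in\R^n,\qquad r=\min_c\|\xi-Dc\|,
\]
using the pseudoinverse when $W$ is singular. With $(\zeta,\zeta_0)$ an independent standard Gaussian vector in $\R^{n+1}$, define
\[
\Ob=(W,x,x_0),\qquad x=b+\zeta,\qquad x_0=r+\zeta_0,\qquad m=\E[b\mid\Ob].
\]
For $1\le i\le n$, the symbols $b_i,\zeta_i,x_i,m_i$ denote coordinates along $v_i$.

The observation $\Ob$ is at least as informative about $b$ as $(D,y)$. Indeed, $(W,b,r)$ determines the Gram matrix of $\xi$ and the columns of $D$. By rotation invariance, given this Gram matrix the vectors are placed in $\R^t$ by a uniformly random isometry. Its domain is the range of $W$, with one more dimension if $r>0$; the event $r>0$ has probability zero or one. So $(D,y)$ can be simulated from $\Ob$ by drawing the isometry, applying it to $W^{1/2}$ and to the part of $(x,x_0)$ in its domain, and adding independent noise orthogonal to its image. In this coupling $u_i^\top\xi=b_i$ and $u_i^\top y=x_i$.

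Suppose that $d<Ln$, and set
\[
p=\lceil L^7n\rceil,\qquad \tau=\sum_{j>p}\gamma_j,\qquad \eta=n/L^2,\qquad \rho=Ln .
\]
Then $\gamma_p\le1$, since otherwise $d\ge p/2$. It follows that
\begin{equation}\label{eq:tail}
\tau\le2d\le2Ln,\qquad \gamma_p\le2d/p\le2L^{-6}.
\end{equation}
Write $W=H+R$, where $H$ is the Gram matrix of the first $p$ rows of $\Gamma^{1/2}g$ and $R$ is that of the others. Thus $\E R$ is $\tau$ times the identity. Define
\[
\M=\{i:\tau+\eta<w_i<\rho\},\qquad \Ev=\{|\M|\ge n/L\},\qquad \mathcal C=\{i:|w_i-\tau|\le\eta\}.
\]
We need two further lemmas, proved in Appendices~\ref{app:window} and~\ref{app:key}. The second is the central step.

\begin{lemma}\label{lem:window}
If $d<Ln$, then $\E[\ind_\Ev\chi_\rho]\le CL$ and $\E\big[\ind\{|\mathcal C|\ge n/L\}\sum_{i\in\mathcal C}b_i^2\big]\le Cn/L$.
\end{lemma}

\begin{lemma}[neighboring directions are shrunk alike]\label{lem:key}
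Let $a_i=x_im_{i+1}-x_{i+1}m_i$. If $d<Ln$, then
\[
\E\Big[\ind_\Ev\sum_{i:\ i,i+1\in\M}|a_i|\Big]\le CL^{10}\sqrt n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Define the \emph{cost} of a block to be $\dist(z_I,\R y_I)^2-\|z_I-z^\circ_I\|^2$. By Lemma~\ref{lem:js}, the quantity $\E\|\zb-z^\circ\|^2=\E\|\zb-z\|^2-\mathcal B$ is at most $2(n/\ell+2)$ plus the total expected cost. Given $D$, each block has expected cost at most its dimension.

The law of $(z,D,y)$ is rotation invariant, so $z^\circ$ has a version that is fixed by every orthogonal map fixing $D$ and $y$. It therefore lies in the column space of $\Y$, and the kernel block has cost at most zero. If $d\ge Ln$, the other blocks cost at most $n\le d/L$, and we are done.

Let $d<Ln$. Call an index \emph{high} if $w_i\ge\rho$. Every other index is in $\M$, is in $\mathcal C$, or is \emph{low}, meaning $w_i<\tau-\eta$. At most three blocks meet more than one of these four classes, and they cost at most $3\ell$. We treat the other blocks by class.

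\emph{High blocks.} Even given $G$, the posterior variance of $u_i^\top z$ is $1-u_i^\top(1+G)^{-1}u_i$. The expected cost is therefore at most
\[
\E\sum_{w_i\ge\rho}u_i^\top(1+G)^{-1}u_i\le\frac1\rho\,\E\tr T(1+G)^{-1}=\frac dL .
\]

\emph{Low blocks.} Since $W\succeq R$, the number of low indices is at most $\|R-\tau\|_F^2/\eta^2$. By \eqref{eq:tail}, the mean of this bound is
\[
\frac{n(n+1)}{\eta^2}\sum_{j>p}\gamma_j^2\le2L^4\gamma_p\tau\le\frac{8n}L .
\]

\emph{Blocks in $\mathcal C$.} When $|\mathcal C|<n/L$, bound the expected cost by the dimension. Otherwise bound the cost of each block by $\|b_I\|^2$ and use Lemma~\ref{lem:window}. The total is at most $Cn/L$.

\emph{Blocks in $\M$.} Outside $\Ev$ they cost at most $n/L$. The event $\Ev$ and the set of these blocks depend only on $W$, and $\Ob$ is at least as informative as $(D,y)$. So on $\Ev$ it suffices to bound the expected sum of
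\begin{equation}\label{eq:cost}
\dist(b_I,\R x_I)^2-\|b_I-m_I\|^2 .
\end{equation}
Call such a block \emph{good} if
\[
\min_{i\in I}|x_i|\ge L^{-4},\qquad \|x_I\|\le L^3,\qquad \sum_{i,i+1\in I}|a_i|\le L^{-11}.
\]
Since $m_{i+1}/x_{i+1}-m_i/x_i=a_i/(x_ix_{i+1})$, the ratios $m_i/x_i$ in a good block differ by at most $L^{-3}$. Hence $\dist(m_I,\R x_I)\le1$, and \eqref{eq:cost} is at most $2\dist(b_I,\R x_I)\le2\|\zeta_I\|$. Good blocks thus contribute at most $2(n/\ell+1)\sqrt\ell\le Cn/L$.

We now count the blocks that fail each condition on $\Ev$. For the first, the expected number is at most $nL^{-4}$, because $x_i$ has conditional density at most $1/2$. For the second, Lemma~\ref{lem:window} gives
\[
\E\Big[\ind_\Ev\sum_{i\in\M}x_i^2\Big]\le n+2\rho\,\E[\ind_\Ev\chi_\rho]\le CL^2n,
\]
so the expected number is at most $CnL^{-4}$. For the third, Lemma~\ref{lem:key} bounds it by $CL^{21}\sqrt n=CnL^{-4}$. In every block, \eqref{eq:cost} is at most $\|\zeta_I\|^2$, and $\E\sum_I\|\zeta_I\|^4\le Cn\ell$. By the Cauchy--Schwarz inequality, these blocks contribute at most $C(nL^{-4}\cdot n\ell)^{1/2}\le Cn/L$.
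\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

\begin{proof}
Let $W_+$ be the $K\times K$ Gram matrix of $\xi$ and the columns of $D$, and let $e$ be the coordinate vector corresponding to $\xi$. For complex $\lambda\notin[0,\infty)$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
1+\xi^\top(T-\lambda)^{-1}\xi=\frac{-1}{\lambda\,e^\top(W_+-\lambda)^{-1}e}.
\end{equation}
For a fixed interval $J$, let $\Pi_J$ be the corresponding spectral projection of $W_+$. Given the eigenvalues of $W_+$, its eigenvectors are uniformly distributed. So if $\Pi_J$ has rank $k\ge3$, then $\|\Pi_Je\|^{-2}$ has conditional mean $(K-2)/(k-2)$. If $J$ contains at least $n/L$ eigenvalues of $W$, interlacing gives $k\ge n/L-1$. Thus
\begin{equation}\label{eq:beta}
\E\big[\ind\{J\text{ contains at least }n/L\text{ of the }w_i\}\,\|\Pi_Je\|^{-2}\big]\le CL .
\end{equation}

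Take $\lambda=-\rho$ and $J=[0,\rho]$. Then \eqref{eq:schur} gives $\chi_\rho\le2\|\Pi_Je\|^{-2}$, and the first claim follows from \eqref{eq:beta}.

Next take $\lambda=\tau+\mathrm i\eta$ and $J=[\tau-\eta,\tau+\eta]$. The left side of \eqref{eq:schur} has imaginary part at least $\sum_{i\in\mathcal C}b_i^2/(2\eta)$. Also $|\lambda|\ge\eta$, and $e^\top(W_+-\lambda)^{-1}e$ has imaginary part at least $\|\Pi_Je\|^2/(2\eta)$. Hence $\sum_{i\in\mathcal C}b_i^2\le4\eta\|\Pi_Je\|^{-2}$. The second claim follows from \eqref{eq:beta}, since $\eta L=n/L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
The claim concerns only the law of $(W,b,r)$, so we take $D=\Gamma^{1/2}g$ and $\xi=\Gamma^{1/2}g_0$. A nonzero polynomial in $g$ vanishes with probability zero. So almost surely the positive $w_i$ are distinct and differ from $\tau+\eta$ and $\rho$.

\emph{Step 1: reduction to a positive spectrum.} Pad $\Gamma$ with zeros so that it has more than $p$ rows, and add $\varepsilon>0$ to its diagonal. For small $\varepsilon$ the condition $d<Ln$ still holds. As $\varepsilon\downarrow0$, the triple $(W,b,r)$ converges almost surely to its original value. If the limit of $W$ is singular, this is because the limit of $\xi$ lies in the column space of $D$, so that $r$ and the extra coordinates of $b$ tend to zero. The eigenvectors with positive limiting eigenvalues also converge, once we give them a positive first coordinate.

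Each term to be bounded has the form $\E|\E[V\mid\Ob]|$, with
\[
V=\ind_\Ev\,\ind\{i,i+1\in\M\}\,(\zeta_ib_{i+1}-\zeta_{i+1}b_i).
\]
By dominated convergence, $V$ converges in mean as $\varepsilon\downarrow0$. Moreover, $\E|\E[V\mid\Ob]|$ is the supremum of $\E[V\varphi(\Ob)]$ over continuous $\varphi$ with $|\varphi|\le1$. It is therefore lower semicontinuous at $\varepsilon=0$. So we may assume that $\Gamma$ is positive definite with more than $p$ rows.

A subscript $1$ on $D$, $g$, $\Gamma$ or $\xi$ will denote the part belonging to the first $p$ coordinates, and a subscript $2$ the rest.

\emph{Step 2: a bound on $H^{-1}$.} Let $h=\max_{i\in\M}v_i^\top H^{-1}v_i$, with $h=0$ if $\M$ is empty. Multiply the identity $(w_i-\tau)v_i=Hv_i+(R-\tau)v_i$ by $H^{-1/2}$. Since $v_i^\top Hv_i\le w_i<\rho$ for $i\in\M$,
\[
\eta\sqrt h\le\sqrt\rho+\frac{\|R-\tau\|}{\sqrt{\gamma_p}\,s_{\min}(g_1)} .
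\]
For a fixed unit vector $v$, the variable $v^\top Rv$ is a sum of independent chi-square variables with weights $\gamma_j$, $j>p$. Bernstein's inequality and a union bound over a $\frac14$-net of the sphere, of size at most $9^n$, give
\[
\big\|\,\|R-\tau\|^2\big\|_{(j)}\le C_j(n\gamma_p\tau+n^2\gamma_p^2).
\]
With \eqref{eq:gauss} and \eqref{eq:tail}, this yields
\begin{equation}\label{eq:h}
\|h\|_{(2)}\le\frac C{\eta^2}\Big(\rho+\frac np(\tau+n\gamma_p)\Big)\le\frac{CL^5}n .
\end{equation}

\emph{Step 3: rotating $x$ is equivalent to perturbing $W$.} Write $D_1=UH^{1/2}$, where $U$ has orthonormal columns, and let $\Xi=(U,D_2)$. Let $\mu$ be the product of the uniform law for $U$ and the law of $D_2$. In these polar coordinates, Lebesgue measure $dD_1$ is proportional to $(\det H)^\alpha\,dH\,dU$, where $\alpha=(p-n-1)/2$ \citep{chikuse}. So $(W,\Xi)$ has density
\begin{equation}\label{eq:density}
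f(W,\Xi)\propto(\det H)^\alpha\exp\big(-\tfrac12\tr U^\top\Gamma_1^{-1}UH\big)\,\ind\{H\succ0\},
\qquad H=W-D_2^\top D_2,
\end{equation}
with respect to $dW\,\mu(d\Xi)$. Regard $b$ and $r$ as functions of $(W,\Xi,\xi)$. With $\phi$ denoting standard Gaussian densities, the densities of $W$ and of $\Ob$ are
\[
\bar f(W)=\int f\,d\mu,\qquad \psi(W,x,x_0)=\int f\;\E_\xi[\phi(x-b)\phi(x_0-r)]\,d\mu .
\]
Since $\alpha>2$, the function $f$ is twice continuously differentiable in $W$. Its derivatives are bounded locally in $W$, uniformly in $\Xi$. The first derivatives of $(b,r)$ are locally at most a multiple of $\|\xi\|(1+\|H^{-1/2}\|)$, and the factor $(\det H)^\alpha$ absorbs this singularity. So we may differentiate $\bar f$ twice and $\psi$ once under the integral sign.

Multiplying $D$ on the right by an orthogonal matrix preserves its law. Hence, for every orthogonal $Q$,
\begin{equation}\label{eq:inv}
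\bar f(QWQ^\top)=\bar f(W),\qquad \psi(QWQ^\top,Qx,x_0)=\psi(W,x,x_0).
\end{equation}
Fix $W$ and a pair $i,i+1\in\M$. Put
\[
\delta_i=w_i-w_{i+1},\qquad A_i=v_iv_{i+1}^\top-v_{i+1}v_i^\top,\qquad S_i=v_iv_{i+1}^\top+v_{i+1}v_i^\top .
\]
Let $\partial_i$ denote the derivative in $W$ along the fixed direction $S_i$, with all other arguments held fixed. We have $A_iW-WA_i=-\delta_iS_i$, and $\nabla_x\log\psi=m-x$ by Tweedie's formula. Differentiating \eqref{eq:inv} along $Q=\exp(\vartheta A_i)$ at $\vartheta=0$ gives $|a_i|=\delta_i|\partial_i\log\psi|$. Moreover,
\[
\partial_i\log\psi=\E\big[\partial_i\log f+\zeta^\top\partial_ib+\zeta_0\,\partial_ir\ \big|\ \Ob\big].
\]
Writing $J_i=\E[(\partial_i\log f)^2\mid W]$, we conclude that
\begin{equation}\label{eq:split}
\E\big[|a_i|\ \big|\ W\big]\le\delta_i\sqrt{J_i}+\delta_i\,\E\big[\|\partial_ib\|+|\partial_ir|\ \big|\ W\big].
\end{equation}
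All sums below run over $i$ with $i,i+1\in\M$. These indices are consecutive, and $\sum_i\delta_i\le\rho$.

\emph{Step 4: the first term of \eqref{eq:split} telescopes.} The exponent in \eqref{eq:density} is affine in $W$. Therefore
\[
-\partial_i^2\log f=\alpha\|H^{-1/2}S_iH^{-1/2}\|_F^2\le4\alpha h^2 .
\]
Since $\partial_i^2\bar f/\bar f=\E[(\partial_i\log f)^2+\partial_i^2\log f\mid W]$, it follows that
\[
J_i\le\partial_i^2\bar f/\bar f+2p\,\E[h^2\mid W].
\]
Let $s_i$ be the derivative of $\log\bar f$ in the direction $v_iv_i^\top$. Adding $\vartheta S_i$ to $W$ changes only two eigenvalues. Up to $O(\vartheta^4)$, they become $w_i+\vartheta^2/\delta_i$ and $w_{i+1}-\vartheta^2/\delta_i$. By \eqref{eq:inv}, $\bar f$ depends only on the eigenvalues, so
\[
\partial_i^2\bar f/\bar f=2(s_i-s_{i+1})/\delta_i .
\]
From \eqref{eq:density} and $\Gamma_1^{-1/2}U=g_1H^{-1/2}$,
\[
s_i=\E\big[\alpha\,v_i^\top H^{-1}v_i-\tfrac12\|g_1H^{-1/2}v_i\|^2\ \big|\ W\big].
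\]
Thus $2(s_i-s_{i'})\le\E[(p+\|g_1\|^2)h\mid W]$ for all $i,i'\in\M$. Multiply the bound on $J_i$ by $\delta_i$ and sum. The differences $s_i-s_{i+1}$ telescope, leaving
\[
\sum_i\delta_iJ_i\le\E\big[(p+\|g_1\|^2)h+2p\rho h^2\ \big|\ W\big].
\]
By \eqref{eq:gauss} and \eqref{eq:h}, the right side has mean at most $CL^{18}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:first}
\E\sum_i\delta_i\sqrt{J_i}\le\Big(\rho\;\E\sum_i\delta_iJ_i\Big)^{1/2}\le CL^{10}\sqrt n .
\end{equation}

\emph{Step 5: the second term of \eqref{eq:split}.} Let $\Omega=\partial_iH^{1/2}$, so that $\partial_iD_1=U\Omega$ and $\partial_iD_2=0$. In an eigenbasis of $H$, the $(k,l)$ entry of $\Omega$ is that of $S_i$ divided by $\sqrt{H_{kk}}+\sqrt{H_{ll}}$. Comparing entries gives
\begin{align*}
\|H^{-1/2}\Omega\|_F&\le\|H^{-1/2}S_iH^{-1/2}\|_F\le2h,\\
\max\{\|\Omega\|_F,\ \|H^{-1/2}\Omega H^{1/2}\|_F\}&\le\|H^{-1/2}S_i\|_F\le2\sqrt h .
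\end{align*}
Since $W\succeq H$, the leading factor $H^{-1/2}$ on the left sides may be replaced by $W^{-1/2}$. For the same reason $1/w_i\le h$ for $i\in\M$, and so $\sqrt h\le h\sqrt\rho$. By the variational formula for $\chi_\rho$, we can write $\xi=Dc+\xi'$ with $\|c\|\le\sqrt{\chi_\rho}$ and $\|\xi'\|\le\sqrt{\rho\chi_\rho}$.

Differentiating $b=W^{-1/2}D^\top\xi$, and then substituting for $\xi$, gives
\[
\partial_ib=-\frac{S_iW^{1/2}b}{\sqrt{w_iw_{i+1}}\,(\sqrt{w_i}+\sqrt{w_{i+1}})}+W^{-1/2}\Omega\big(H^{1/2}c+U^\top\xi_1'\big).
\]
The first term has norm at most $h(b_i^2+b_{i+1}^2)^{1/2}\le h\sqrt{2\rho\chi_\rho}$. The second has norm at most $4h\sqrt{\rho\chi_\rho}$.

The minimum that defines $r$ is attained at $c_*=c+W^{-1}D^\top\xi'$, and $r>0$ almost surely. Since $\|W^{-1/2}D^\top\|=1$,
\[
|\partial_ir|\le\|(\partial_iD)c_*\|\le\|\Omega c\|+\|\Omega W^{-1/2}\|\,\|\xi'\|\le4h\sqrt{\rho\chi_\rho}.
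\]
By \eqref{eq:h} and Lemma~\ref{lem:window},
\[
\E\Big[\ind_\Ev\sum_i\delta_i\big(\|\partial_ib\|+|\partial_ir|\big)\Big]
\le10\rho^{3/2}\,\|h\|_{(2)}\,\big(\E[\ind_\Ev\chi_\rho]\big)^{1/2}\le CL^7\sqrt n .
\]
Together with \eqref{eq:split} and \eqref{eq:first}, this proves the lemma.
\end{proof}

\section{Analytical Study Details}\label{app:study}

\subsection{Proof of \eqref{eq:power}}

The first $k$ factors contribute a matrix of rank at most $k$ to $G$. Averaging over the spectrum therefore gives $\E\sum_{i>k}\gamma_i\le(t/K)\sum_{j>k}\lambda_j$. By Lemma~\ref{lem:ridge}(a), for $1\le k\le n/4$,
\[
t\,\MSE^*_{t,K}\le C_q\big(k+k^{1-q}\,t/K\big).
\]
Take $k=\lceil(t/K)^{1/q}\rceil$, which is at most $n/4$ for large $K$, and apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\varepsilon=1/(10\sqrt{K+t})$. Give the crowdworkers iid types $c_k\in\{0,1,3\}$. The probabilities are $(\frac13,\frac13,\frac13)$ in the first process and $(\frac13-\varepsilon,\frac13+\varepsilon,\frac13)$ in the second. Let $\Delta_{s,k}=(c_k-\bar c)X_s$, where $\bar c$ is the mean type and the $X_s$ are independent standard Gaussians. The two values of $\bar c$ differ by $\varepsilon$.

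All three types are present except with probability at most $3(3/4)^K$. When they are, the unequal gaps between the three distinct estimates determine $X_t$ and $Z_t-\bar cX_t$. A policy that knows $\bar c$ can report $Z_t$ exactly in this case, and zero otherwise. This proves the bound on $\MSE^*_{t,K}$.

For the lower bound, reveal the types, $X_{1:t}$ and $(Z_s-\bar cX_s)_{s\le t}$, which together determine $Y_{1:t}$. The relative entropy of the second law of these data from the first is at most $6K\varepsilon^2+t\varepsilon^2/2\le0.06$. By Pinsker's inequality, their total variation distance is below $0.175$. The two laws therefore share mass at least $0.14$ on the event $|X_t|\ge1$. On that event, the two values of $Z_t$ implied by the data differ by at least $\varepsilon$. So the two mean squared errors of any policy sum to at least $0.07\varepsilon^2$, and the larger one is at least $1/(3000(K+t))$. \qed

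\end{document}
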